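# Hardness of Noise-Free Learning for Narrow Networks: Two Hidden Layers Are Harder than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that learning two-hidden-layer ReLU networks of width $k$ from noise-free Gaussian examples in $d$ dimensions has statistical query (SQ) complexity $d^{\Omega(k^2)}$. Weights and biases have magnitude at most $d$, queries are unrestricted, and the bound holds even for weak learning. Any unbounded number of neurons therefore gives a superpolynomial lower bound. The construction of Chen, Gollakota, Klivans and Meka [CGKM22] used $\mathrm{poly}(d)$ neurons and inverse-polynomial error.

For one hidden layer we show that the complexity is $d^{\Theta(k)}$, so the second hidden layer provably makes SQ learning harder. We also show that finite families, such as those obtained by lifting Boolean functions, cannot give superpolynomial bounds with $O(\sqrt{\log d})$ neurons.

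A network with bounded weights must move gradually between its output values, and exact labels on these transitions can expose it. We hide all such labels at once, using an equal-weight mixture of Gaussians whose density is flat to high order at a point.

## 1 Introduction

This paper asks how small a neural network can be and still be hard to learn. The learner sees pairs $(x,f(x))$, where $x$ is a standard Gaussian in $\mathbb R^d$ and $f$ is an unknown ReLU network with polynomially bounded weights. It must predict $f$ with small squared loss. Labels are exact real numbers.

Exact labels make lower bounds difficult. The $d^{\Omega(k)}$ bound for $k$ neurons in [DKKZ20] applies only to correlational queries, and general queries can be far more powerful [VW19, CKM21]. Chen, Gollakota, Klivans and Meka [CGKM22] proved the first superpolynomial bound against general queries, using two hidden layers and $\mathrm{poly}(d)$ neurons. They point out two features that separate their networks from those covered by the fixed-parameter algorithm of [CKM21]: they have biases, and they are large. This leaves a natural question:

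> *How many neurons does noise-free hardness require, and what does the second hidden layer contribute?*

We show that any unbounded number suffices, and that the second layer raises the exponent from linear to at least quadratic in the width. Below, the *SQ complexity* of a problem is the least $N$ such that $N$ queries of tolerance $1/N$ solve it.

| Reference | Hidden layers | Width | Queries | Lower bound |
|---|---|---|---|---|
| [DKKZ20] | 1 | $k$ | Correlational | $d^{\Omega(k)}$ |
| [CGKM22] | 2 | $\mathrm{poly}(d)$ | General | Quasipolynomial |
| *This work* | 1 | $k$ | General | $d^{\Omega(k)}$ (tight) |
| *This work* | 2 | $k$ | General | $d^{\Omega(k^2)}$ |
| *This work* | $L\ge2$ | $k$ | General | $d^{\Omega(k^2L)}$ |

*Table 1: SQ lower bounds for noise-free ReLU networks over Gaussian inputs.*

**SQ Lower Bound.** Our main result is the following.

**Theorem 1.1** (informal, see Theorem 4.1). *Let $k$ lie between a large constant and $d^{1/8}/2$. Learning two-hidden-layer networks $f:\mathbb R^d\to[-1,1]$ of width $k$, with weights and biases at most $d$, to squared loss $0.9$ has SQ complexity $d^{\Omega(k^2)}$.*

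Predicting zero already achieves loss at most $1$. The bound is superpolynomial for every $k=\omega(1)$, and width $O(\sqrt{\log d})$ is enough to subsume the SQ bound of [CGKM22].

**Separation from One Hidden Layer.** Our construction gives $d^{\Omega(k)}$ for one hidden layer, and there it cannot be improved.

**Theorem 1.2** (informal, see Theorems 4.1 and 5.1). *For every large constant $k$, the same problem for one-hidden-layer networks of width $k$ has SQ complexity $d^{\Theta(k)}$.*

Thus no fixed polynomial in the complexity of one hidden layer bounds the complexity of two. Rescaling also shows that, once biases are allowed, no SQ algorithm learns networks with parameters in $[-1,1]$ to loss $\varepsilon$ with complexity $C(k)\cdot\mathrm{poly}(d,1/\varepsilon)$, for any function $C$.

**Limits of Finite Families.** Our hard family is indexed by the unit sphere, while that of [CGKM22] is finite. This change is necessary.

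**Theorem 1.3** (informal, see Theorem 6.1). *Every family of $2^{\mathrm{poly}(d)}$ bounded, $\mathrm{poly}(d)$-Lipschitz networks with $O(\sqrt{\log d})$ neurons has polynomial SQ complexity.*

This algorithm reads labels to unlimited precision. If labels are rounded, our lower bound holds for a finite family too (Remark 4.3).

### 1.1 Discussion and Related Work

**Learning narrow networks.** For one hidden layer without biases, [CDGKM23, CN24, DK24] gave algorithms that run in polynomial time for fixed $k$. The bound of Diakonikolas and Kane [DK24] is $(dk/\varepsilon)^{O(k)}$. Our upper bound follows their algorithm, with a different moment lemma that allows biases. Biases were handled under non-degeneracy assumptions in [ATV21]. Bias-free networks with positive output weights are now learnable in fully polynomial time [Zhe26, DDWZ26].

At any depth, [CKM21] learn bias-free networks in time $\mathrm{poly}(d)$ times a function of the other parameters. Damian, Lee and Bruna [DLB25] show that for any fixed piecewise linear target, biases included, conditional moments of order two suffice to find the relevant directions. This is consistent with our result: in our networks that signal has size $d^{-\Omega(k^2)}$.

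**SQ lower bounds for real-valued functions.** We use the hidden-direction method of [DKS17]. Diakonikolas, Kane, Ren and Sun [DKRS23] extended it to singular distributions and applied it to periodic functions. Their argument adapts to a truncated triangle wave, so we regard SQ hardness for *large* one-hidden-layer networks as essentially theirs. With $K$ teeth, however, it bounds the moment error only by $e^{-\Omega(K)}$, and so it needs $K=\omega(\log d)$.

Exact moment matching is known for Boolean step functions [DKZ20] and for certain smooth functions [DPLB24]. Neither kind is a ReLU network. Chen, Li and Li [CLL22] match moments with bounded ReLU weights in a generative model, where the input is hidden from the learner.

**Open questions.**

- **The exponent for two hidden layers.** The exponent $k^2$ is optimal when the first-layer weight vectors are parallel (Remark 5.3). We do not prove a matching upper bound in general.
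- **Hardness beyond SQ.** Our lower bound concerns SQ algorithms only. Lattice reduction solves some related noise-free problems [SZB21], and we do not claim that our instances resist it.

### 1.2 Technical Overview

**The leak on the ramps.** Let $f(x)=g(w\cdot x)$ for a hidden unit vector $w$. It suffices that, conditioned on the label, $w\cdot x$ nearly matches $t$ moments of a Gaussian. A step function $g$ can do this exactly. A network must replace each jump by a ramp of width about $\delta=1/\mathrm{poly}(d)$, and a query can isolate the ramps by looking at the label. Treating the ramps as an error therefore gives only a polynomial lower bound. The lifts of [DV21, CGKM22] add neurons that suppress the informative part of the output on the ramps. We instead position the ramps so that their labels carry almost no low-degree information.

**Flat mixtures.** Put rising ramps at points $b_i$ and falling ramps at the points $-b_i$, all equally steep. A label $y\in(-1,1)$ then reveals that $w\cdot x$ is one of the points $\pm(b_i+\delta y)$. Each $y$ imposes its own moment conditions, so there is a continuum of them. But all are conditions on the derivatives of a single function,
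$$F(s)=\sum_i\varphi(b_i+s),$$
at $s=\delta y$, where $\varphi$ is the Gaussian density. The same is true of the labels $\pm1$. If the first $2t$ derivatives of $F$ vanish at zero, every condition holds up to $O(\delta)^t$. We achieve this with $O(t)$ points by perturbing an arithmetic progression.

**The second hidden layer.** One hidden layer of width $k$ can place $\Theta(k)$ ramps. Two can place $\Theta(k^2)$, with exact control of every position and slope.

**Upper bounds.** For one hidden layer, we build a polynomial of degree $O(k)$ that measures the total weight of one cluster of neurons and ignores the others. For finite families, an exact label identifies the affine piece that produced it, and a Poincaré inequality shows that the rare pieces can be ignored.

## 2 Preliminaries

### 2.1 Notation

We write $\mathcal N_d$ for the standard Gaussian on $\mathbb R^d$, $Z$ for a standard normal variable, and $\varphi$ for its density. The Euclidean norm is $|\cdot|$, the $L^2(\mathcal N_d)$ norm is $\|\cdot\|$, and the Lebesgue $L^2(\mathbb R)$ norm is $\|\cdot\|_2$. Truncation to $[-1,1]$ is
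$$\operatorname{clip}(v)=\operatorname{ReLU}(v+1)-\operatorname{ReLU}(v-1)-1.$$

A network with $L$ hidden layers is a composition of $L+1$ affine maps with coordinatewise ReLUs between them. Its *width* is the largest number of ReLUs in a layer. Its *parameters* are its weights and biases.

### 2.2 Learning model

A query is a Borel function $q:\mathbb R^d\times\mathbb R\to[-1,1]$. An oracle of tolerance $\tau$ returns any number within $\tau$ of $\mathbb E_{x\sim\mathcal N_d}\,q(x,f(x))$. A learner may be adaptive and randomized. It must reach the target squared loss with probability $2/3$, for every $f$ in the class and every such oracle.

### 2.3 Hermite polynomials and Hermite functions

The orthonormal Hermite polynomials $H_j$ satisfy $\varphi^{(j)}=(-1)^j\sqrt{j!}\,H_j\varphi$. Fourier inversion gives $|\varphi^{(j)}|\le\mathbb E|Z|^j\le\sqrt{j!}$. We write $f^{=j}$, $f^{\le j}$ and $f^{>j}$ for the parts of the Hermite expansion of $f$ by degree. Recall that $\mathbb E|\nabla f|^2=\sum_j j\|f^{=j}\|^2$.

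Let $V_n=\{p\varphi:\deg p\le n\}$, with norm $\|\cdot\|_2$. Differentiation maps $V_n$ into $V_{n+1}$. Every $G\in V_n$, with unitary Fourier transform $\widehat G$, satisfies
$$\|G'\|_2^2+\|sG\|_2^2\le(2n+1)\|G\|_2^2,\tag{1}$$
$$\|G\|_2\le2\sqrt{2n+1}\,\|G'\|_2,\tag{2}$$
$$|G(s)|,\ |\widehat G(s)|\le3^{n/2}e^{-s^2/4}\|G\|_2.\tag{3}$$

To see this, use the orthonormal basis of Hermite functions $\psi_0,\dots,\psi_n$. They satisfy $-\psi_j''+s^2\psi_j=(2j+1)\psi_j$, which gives (1). Integration by parts gives $\|G\|_2^2\le2\|sG\|_2\|G'\|_2$, and hence (2). Finally, $\widehat\psi_j=(-\mathrm i)^j\psi_j$, and Mehler's formula gives $\sum_j3^{-j}\psi_j(s)^2\le e^{-s^2/2}$. Cauchy–Schwarz then gives (3).

## 3 Hiding the Ramps

In this section we construct the univariate function behind the lower bound and implement it as a narrow network.

**Theorem 3.1.** *Let $t$ be a sufficiently large integer, $0<\delta\le t^{-2}$, and $M=240t+2$. There are points $c_1<\dots<c_M$ in $[-5\sqrt t,5\sqrt t]$, with gaps at least $1/(60\sqrt t)$, such that*
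$$g(s)=1+\sum_{i=1}^M(-1)^i\operatorname{clip}\Big(\frac{s-c_i}{\delta}\Big)\tag{4}$$
*has the following properties.*

*(a) It takes values in $[-1,1]$, and $g(Z)$ equals each of $\pm1$ with probability at least $0.49$.*

*(b) For $1\le j\le t$, almost surely $\big|\mathbb E[H_j(Z)\mid g(Z)]\big|\le(3\delta)^t$.*

The number of ramps does not depend on $\delta$. This is what lets the hardness grow with $d$ while the width stays fixed.

### 3.1 Flat Gaussian Mixtures

**Lemma 3.2** (Main lemma). *Let $n$ be sufficiently large, $\Delta=1/(10\sqrt n)$ and $N=30n$. There are points $b_{-N},\dots,b_N$ with $|b_i-\Delta(i+\frac14)|\le e^{-n/2}$ such that $F(s)=\sum_i\varphi(b_i+s)$ satisfies*
$$F'(0)=F''(0)=\dots=F^{(n)}(0)=0.$$

We prove the lemma in Section 3.3, after deriving its consequences.

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $n=2t$, obtaining $K=120t+1$ points. Let $c_1<\dots<c_M$ be the $2K$ points $\pm b_i$. They lie within $e^{-t}$ of the points $\Delta(i\pm\frac14)$, $|i|\le N$. This gives the bounds on their range and gaps. It also shows that the odd-indexed points are the $-b_i$ and the even-indexed points are the $b_i$.

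Since $\delta\le t^{-2}$, the ramps are disjoint. So $g$ is even, equals $1$ near $\pm\infty$, falls to $-1$ across each $-b_i$, and rises to $1$ across each $b_i$.

Up to a set of Gaussian measure $O(K(\delta+e^{-t}))+\mathbb P[|Z|>3\sqrt n]$, the sets $\{g=-1\}$ and $\{g=1\}$ are $\Delta(\mathbb Z+[-\frac14,\frac14])$ and its complement. These two sets are translates by $\Delta/2$, so their measures differ by $O(\Delta)$. All the errors tend to zero as $t$ grows, which proves (a).

For (b), let $1\le j\le t$ and $|s|\le\delta$. Taylor's theorem, the bound $|F^{(n)}|\le K\sqrt{n!}$, and the inequality $n!\le2^nj!\,(n-j)!$ give
$$|F^{(j)}(s)|\le\frac{K\sqrt{n!}}{(n-j)!}\,\delta^{n-j}\le K\sqrt{j!}\,(2\delta)^t.\tag{5}$$
For odd $j$ the conditional expectation vanishes, because $g$ is even. Let $j\ge2$ be even.

Given a label $y\in(-1,1)$, the variable $Z$ is one of the points $\pm(b_i+\delta y)$. All ramps have the same absolute slope, so the conditional probabilities are proportional to $\varphi$. Hence
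$$\mathbb E[H_j(Z)\mid g(Z)=y]=\frac{F^{(j)}(\delta y)}{\sqrt{j!}\,F(\delta y)}.$$
Since $F(\delta y)\ge\varphi(b_0+\delta y)\ge1/3$, this has magnitude at most $3K(2\delta)^t$.

The set $\{g=-1\}$ is a union of intervals with right endpoints $b_i-\delta$ and left endpoints $-(b_i-\delta)$. The finite endpoints of $\{g=1\}$ are $b_i+\delta$ on the left and $-(b_i+\delta)$ on the right. As $\varphi^{(j-1)}$ is odd,
$$\mathbb E\big[H_j(Z)\,\mathbb 1[g(Z)=\pm1]\big]=\mp\frac{2F^{(j-1)}(\pm\delta)}{\sqrt{j!}}.$$
By (5) and (a), both conditional expectations have magnitude at most $5K(2\delta)^t$. For large $t$ this is at most $(3\delta)^t$. ∎

### 3.2 Saving Neurons with a Second Hidden Layer

The next lemma adapts an alternation idea used for memorization [YSJ19] and for representing splines [DDFHP22]. We give the proof because we need exact slopes and bounded parameters.

**Lemma 3.3.** *The function $g$ in (4) is computed, with parameters of magnitude $O(t/\delta)$, by*

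*(a) a one-hidden-layer network of width $2M$;*

*(b) an $L$-hidden-layer network of width $2m+4$, whenever $m$ is odd and $M\le m^2\lfloor L/2\rfloor$.*

*Proof.* Part (a) is immediate from (4).

For (b), consider a run of at most $m^2$ consecutive terms of (4). Split it into consecutive blocks of $m$ terms, the last possibly shorter. Let $c_{p,r}$ be the $r$-th point of block $p$. Since $m$ is odd, the run sums to $\pm\sum_r(-1)^rS_r$, where
$$S_r(s)=\sum_p(-1)^p\operatorname{clip}\Big(\frac{s-c_{p,r}}\delta\Big).$$

Let $I_p$ be the smallest closed interval containing the ramps of block $p$. Define a continuous function $u_r$ as follows. On each $I_p$ whose block has an $r$-th point, set $u_r(s)=(-1)^p(s-c_{p,r})/\delta$. Make $u_r$ affine between these intervals and constant on the two remaining rays.

At the right end of $I_p$ and the left end of $I_{p+1}$, the function $u_r$ has sign $(-1)^p$ and magnitude at least $1$. So $\operatorname{clip}(u_r)$ is constant between blocks. It therefore has the same derivative as $S_r$ almost everywhere, and the two differ by a constant.

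Every $u_r$ is an affine combination of the same at most $2m$ neurons $\operatorname{ReLU}(s-e)$, where $e$ ranges over the endpoints of the $I_p$. These form the first hidden layer. The functions $\operatorname{clip}(u_r)$ need $2m$ neurons in the second. We have $|u_r|=O(\sqrt t/\delta)$, and the gaps between blocks are $\Omega(1/\sqrt t)$. Hence all parameters are $O(t/\delta)$.

Finally, split (4) into at most $\lfloor L/2\rfloor$ runs and use two layers for each. Four more neurons per layer carry $s$ and the running sum, through the identity $v=\operatorname{ReLU}(v)-\operatorname{ReLU}(-v)$. ∎

### 3.3 Proof of Lemma 3.2

We construct an equal-weight quadrature rule that is exact on $V_n$. Correcting well-spread nodes by a topological argument is familiar from spherical designs [BRV13].

Let $a_i=\Delta(i+\frac14)$. For $z\in\mathbb R^{2N+1}$, define a linear functional $\Psi(z)$ on $V_n$ by
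$$\Psi(z)[G]=\Delta\sum_{|i|\le N}G(a_i+z_i)-\int G.$$
It suffices to find $z$ with $|z|\le e^{-n/2}$ and $\Psi(z)=0$. Indeed, take $b_i=a_i+z_i$ and $G=\varphi^{(j)}$. Then $\Delta F^{(j)}(0)=\int\varphi^{(j)}=0$ for $1\le j\le n$.

Write $\Psi(z)=\Psi(0)+Jz+R(z)$, where $(Jz)[G]=\Delta\sum_iz_iG'(a_i)$. We estimate the three terms, measuring functionals in the dual norm.

**The initial error.** Let $\|G\|_2=1$. Poisson summation and (3) give
$$\Big|\Delta\sum_{i\in\mathbb Z}G(a_i)-\int G\Big|\le\sqrt{2\pi}\sum_{r\ne0}|\widehat G(2\pi r/\Delta)|=O\big(3^{n/2}e^{-100\pi^2n}\big).$$
For $|i|>N$ we have $|a_i|\ge3\sqrt n$. By (3), these terms contribute $O(3^{n/2}e^{-9n/4})$. So $\Psi(0)$ has norm at most $e^{-n}$ for large $n$.

**The linear term.** Apply the inequality $|\Delta\sum_{i\in\mathbb Z}v(a_i)-\int v|\le\Delta\int|v'|$ to $v=(G')^2$. By (1), the right side is at most
$$2\Delta\|G'\|_2\|G''\|_2\le2\Delta\sqrt{2n+3}\,\|G'\|_2^2\le\tfrac13\|G'\|_2^2.$$
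By (3) applied to $G'$, the terms with $|i|>N$ contribute at most $e^{-n}\|G'\|_2^2$. With (2), this gives
$$|J^*G|^2=\Delta^2\sum_{|i|\le N}G'(a_i)^2\ge\frac\Delta2\|G'\|_2^2\ge\frac{\Delta}{8(2n+1)}\|G\|_2^2.$$
So $J$ is onto and has a right inverse $J^+$ of norm $n^{O(1)}$.

**The remainder.** If $\|G\|_2=1$, then $\sup|G''|^2\le\|G''\|_2\|G'''\|_2\le n^{O(1)}$ by (1). Taylor's theorem bounds the norm of $R(z)$ by $n^{O(1)}|z|^2$.

On the ball $|z|\le e^{-n/2}$, the continuous map $z\mapsto-J^+(\Psi(0)+R(z))$ therefore takes values of norm at most $n^{O(1)}e^{-n}$. For large $n$ it maps the ball into itself, and Brouwer's theorem gives a fixed point. Applying $J$ to the fixed-point equation gives $\Psi(z)=0$. ∎

## 4 Statistical Query Lower Bound

We now embed $g$ along a random direction.

**Theorem 4.1.** *There are absolute constants $c,T_0,d_0>0$ such that the following holds. Let $d\ge d_0$, $k\ge6$ and $L\ge1$. Set $T=k$ if $L=1$, and $T=k^2L$ if $L\ge2$. Suppose $T_0\le T\le d^{1/4}$.*

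*There is a class of $L$-hidden-layer networks $\mathbb R^d\to[-1,1]$ of width at most $k$, with parameters of magnitude at most $d$ and common variance $v\ge0.97$, with this property. Any SQ learner that achieves squared loss $v-4d^{-cT}$ on the class makes at least $e^{\sqrt d/5}$ queries or uses tolerance below $d^{-cT}$.*

Here $v$ is the loss of the best constant predictor.

For a unit vector $w$, let $P_w$ be the law of $(x,g(w\cdot x))$. Let $P_0$ be the law of $(x,g(Z))$, with $Z$ independent of $x$. Define
$$\lambda_j^2=\mathbb E\big[\mathbb E[H_j(Z)\mid g(Z)]^2\big]\le1.$$
The following is a version of the hidden-direction bounds of [DKS17, DKRS23, DPLB24]. Appendix A gives a short proof that covers exact labels.

**Lemma 4.2.** *Let $d$ be large and $1\le t\le d^{1/4}$. Suppose $\sum_{j=1}^t\lambda_j^2\le d^{-t/4}$. For every query $q$ and a uniformly random unit vector $w$,*
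$$\mathbb P_w\big[\,|\mathbb E_{P_w}q-\mathbb E_{P_0}q|>2d^{-t/8}\,\big]\le e^{-\sqrt d/4}.$$

*Proof of Theorem 4.1.* Let $t=\lfloor c'T\rfloor$ for a small absolute constant $c'$, and let $\delta=d^{-1/2}\le t^{-2}$. Take $g$ from Theorem 3.1. The class consists of the functions $g(w\cdot x)$ with $|w|=1$.

For $L\ge2$, the largest odd $m$ with $2m+4\le k$ satisfies $m\ge k/9$. So for small $c'$, Lemma 3.3 implements the class with width at most $k$, both for $L=1$ and for $L\ge2$. The parameters are $O(d^{3/4})\le d$. Theorem 3.1(a) gives $v\ge0.97$. Part (b) gives $\sum_{j\le t}\lambda_j^2\le t(9/d)^t\le d^{-t/4}$. Put $\tau=2d^{-t/8}$, which is less than $d^{-cT}$ for small $c$.

Suppose a learner makes fewer than $e^{\sqrt d/5}$ queries, each of tolerance at least $\tau$. Fix its randomness and answer every query with its expectation under $P_0$. This determines the queries and a hypothesis $\widehat f$ independently of $w$. We may assume $|\widehat f|\le1$, since clipping cannot increase the loss.

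Add the query $(\widehat f(x)-\operatorname{clip}(y))^2/4$, averaged over any internal randomness of $\widehat f$. Its expectation under $P_0$ is at least $v/4$. By Lemma 4.2 and a union bound, with probability $1-o(1)$ over $w$ all the answers are valid for $P_w$ and the loss is at least $v-4\tau$.

Now use the oracle that gives the $P_0$ answer whenever it is valid, and the true answer otherwise. Averaging over the learner's randomness, there is a $w$ on which the learner succeeds with probability $o(1)$. ∎

**Remark 4.3** (Finite precision). Suppose labels are rounded to the nearest multiple of $2^{-b}$. The theorem still applies, since a query can do the rounding itself. The label has atoms only at $\pm1$ and bounded density in between. So rounding the parameters to $O(b+T\log d)$ bits changes the rounded label with probability at most $\tau$. The lower bound then holds for a finite family, with a smaller constant $c$.

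## 5 A Matching Upper Bound for One Hidden Layer

For $|w|=1$ and $b\in\mathbb R$, write $\sigma_{w,b}(x)=\operatorname{ReLU}(w\cdot x-b)$.

**Theorem 5.1.** *Let $\Gamma\ge1$ and $0<\varepsilon\le1/2$. Networks $f=a_0+\sum_{i=1}^ka_i\sigma_{w_i,b_i}$ with $\sum_{i\ge1}|a_i|\le\Gamma$ and $|f(0)|\le\Gamma$ can be learned to squared loss $\varepsilon$ with SQ complexity and running time $C_k(d\Gamma/\varepsilon)^{O(k)}$, where $C_k$ depends only on $k$.*

The main step is that a network of noticeable norm has noticeable low-degree moments.

**Lemma 5.2.** *For every $k$ there is $\varepsilon_k>0$ with the following property. Let $f$ be an affine function plus $\sum_{i=1}^ka_i\sigma_{w_i,b_i}$, where $\sum_i|a_i|\le1$. If $0<\varepsilon\le\varepsilon_k$ and $\|f\|\ge\varepsilon$, then $\|f^{\le6k}\|\ge\varepsilon^{8k}$.*

*Proof of Theorem 5.1.* Divide $f$ by $2\Gamma$. Then $\sum_{i\ge1}|a_i|\le1/2$ and $|f(x)|\le1+|x|$. It suffices to achieve $L^2$ error $3\theta$, where $\theta=\min(\varepsilon_{2k},\sqrt\varepsilon/(6\Gamma))$.

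An orthonormal product Hermite polynomial $H$ of degree $j$ satisfies $\mathbb E[|x|^2H^2]=d+2j$. Hence $\mathbb E[(fH)^2]=O(d+j)$. By truncation, one query of tolerance $\zeta^2/O(d+j)$ estimates $\mathbb E[fH]$ to within $\zeta$.

Let $D=12k$ and $\xi=\theta^{16k}/(3\sqrt D)$. Estimate coefficients to obtain a polynomial $p$ of degree at most $D$ with $\|p-f^{\le D}\|\le\xi$. Let $V$ be spanned by the top $\min(k,d)$ eigenvectors of $\mathbb E[\nabla p\,\nabla p^\top]$, and let $U$ be the span of the $w_i$. Subscripts denote orthogonal projections. Since $f^{\le D}$ depends only on $x_U$,
$$\mathbb E|(\nabla p)_{V^\perp}|^2\le\mathbb E|(\nabla p)_{U^\perp}|^2\le D\xi^2.$$
The Gaussian Poincaré inequality now gives $\|f^{\le D}-\mathbb E[f^{\le D}\mid x_V]\|\le(1+\sqrt D)\xi$.

The function $f(x)-f(x_V+x'_{V^\perp})$ is a network with $2k$ neurons on $\mathbb R^{2d}$. Its part of degree at most $D$ has norm at most $\sqrt2(1+\sqrt D)\xi<\theta^{16k}$. By Lemma 5.2 its norm is less than $\theta$, so $\|f-\mathbb E[f\mid x_V]\|<\theta$.

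Finally, $\mathbb E[f\mid x_V]$ is $1$-Lipschitz. It is therefore within $\theta$ of its Hermite truncation of degree $\lceil\theta^{-2}\rceil$. This truncation has $\theta^{-O(k)}$ coefficients, which we estimate to total error $\theta$. ∎

**Remark 5.3.** A two-hidden-layer network of width $k$ with parallel first-layer weight vectors is a function of one direction with at most $k^2+2k$ breakpoints. It is therefore a one-hidden-layer network of width $O(k^2)$. For fixed large $k$ and parameters at most $d$, Theorems 4.1 and 5.1 show that this class has SQ complexity $d^{\Theta(k^2)}$.

### 5.1 Proof of Lemma 5.2

Since $f$ depends on at most $k+1$ directions, we may take $d=k+1$. In this proof, $\lesssim$ and $\widetilde O$ hide factors $(\log(1/\varepsilon))^{O_k(1)}$. We may assume $\|f^{>1}\|\ge\varepsilon/2$, as otherwise $\|f^{\le1}\|\ge\varepsilon/2$.

**Finding a heavy cluster.** Clustering neurons at a gap between scales is also used in [CN24]. The function $\sigma_{w,b}^{>1}$ is unchanged when $(w,b)$ is negated. As an element of $L^2$, it is $1$-Lipschitz in $(w,b)$ and has norm at most $e^{-b^2/4}$. Measure the distance between neurons by $\min_\pm|(w,b)\pm(w',b')|$.

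Let $\kappa=\varepsilon^{1/k}$. For $r=0,\dots,k$, join neurons at distance at most $\varepsilon\kappa^r$. Two consecutive graphs must have the same components. So for some $\eta\in[\varepsilon^2,\varepsilon]$, the neurons form clusters of diameter at most $k\kappa\eta$ at mutual distance more than $\eta$.

Moving each neuron to a representative of its cluster changes $f^{>1}$ by at most $k\kappa\eta\le\varepsilon/4$. Hence some cluster $A$, with representative $(w,b)$ and total weight $a_A=\sum_{i\in A}a_i$, satisfies $|a_A|e^{-b^2/4}\ge\varepsilon/(4k)$. In particular,
$$|a_A|\ge\varepsilon/(4k),\qquad\varphi(b)\gtrsim\varepsilon^2,\qquad|b|\lesssim1.$$

Rotate so that $w=e_1$, and write $x=(b+\eta s,u)$. Negate pairs $(w_i,b_i)$ as needed so that every $w_{i1}\ge0$; this changes only the affine part. Let $\ell_i(s,u)=w_i\cdot x-b_i$, and let $w_i'$ denote the last $k$ coordinates of $w_i$.

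For $i\in A$ we have $1-w_{i1}\le\varepsilon^2$. The hyperplane $\ell_i=0$ is a graph $s=\mu_i(u)$, with $\mu_i$ affine and $\|\mu_i\|\lesssim\kappa$.

For $i\notin A$, put
$$\nu_i^2=\|\ell_i(0,\cdot)\|^2=(w_{i1}b-b_i)^2+|w_i'|^2.$$
Since $1-w_{i1}\le|w_i'|$, the distance from this neuron to $(w,b)$ is at most $(3+|b|)\nu_i$. Hence $\nu_i\gtrsim\eta$, and $\ell_i/\nu_i$ has coefficients $\lesssim1$ in $(s,u)$.

**A polynomial that isolates the cluster.** Define
$$P(s,u)=\prod_{i\notin A}(\ell_i/\nu_i)^2,\qquad W(s,u)=P(s,u)\,\frac{\varphi(b+\eta s)}{\varphi(b)}.$$
We choose $Q(s,u)=\sum_{j=0}^{2k-1}Q_j(u)s^j$, with $\deg Q_j\le j$, so that in the power series of $WQ$ in $s$:

- the constant coefficient has Gaussian mean $1$;
- for $1\le j<2k$, the coefficient of $s^j$ is orthogonal to all polynomials in $u$ of degree at most $j$.

The coefficient of $s^j$ is $P(0,u)Q_j(u)$ plus terms involving earlier $Q_i$. So each step is a linear system whose matrix is the Gram matrix of the form $(r,r')\mapsto\mathbb E[P(0,u)\,r(u)r'(u)]$. Now $P(0,\cdot)$ is a product of fewer than $k$ squares of unit-norm affine functions. Such products form a compact set, and each is positive almost everywhere. The least eigenvalue is therefore bounded below in terms of $k$ alone. So $Q$ exists and has coefficients $\lesssim1$.

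For affine $\mu$ with $\|\mu\|=1$, consider $\rho\mapsto\mathbb E_u[(WQ)(\rho\mu(u),u)]$. It equals $1$ at zero. Its first $2k-1$ derivatives vanish there, because $\mu^j$ has degree at most $j$. Its next derivative is $\lesssim1$ on $[0,1]$, since $|b|\eta\le1$ implies $\varphi(b+\eta s)/\varphi(b)\le e^{|s|}$. Taylor's theorem gives, for $i\in A$,
$$\mathbb E_u[(WQ)(\mu_i(u),u)]=1+\widetilde O(\kappa^{2k})=1+\widetilde O(\varepsilon^2).\tag{6}$$

**Testing against it.** View $PQ$ as a polynomial in $x$, and set
$$p^*=\partial_{x_1}^2\big(PQ\,\varphi(x_1)\big)\big/\varphi(x_1).$$
This is a polynomial of degree at most $6k$. Since $PQ$ has degree at most $4k-3$ in $s$, we have $\|p^*\|\lesssim\eta^{-(4k-3)}\le\varepsilon^{6-8k}$.

Compute $\mathbb E[fp^*]$ by integrating by parts twice in $x_1$. The affine part contributes zero, as does any neuron with $w_{i1}=0$. The other neurons outside $A$ contribute zero because $P$ vanishes on their hyperplanes. By (6),
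$$\mathbb E[fp^*]=\varphi(b)\sum_{i\in A}a_iw_{i1}\,\mathbb E_u[(WQ)(\mu_i(u),u)]=\varphi(b)\big(a_A+\widetilde O(\varepsilon^2)\big).$$
This has magnitude $\gtrsim\varepsilon^3$. Hence $\|f^{\le6k}\|\gtrsim\varepsilon^{8k-3}$, which gives the lemma for small $\varepsilon$. ∎

## 6 Limits of Finite Families

Vempala and Wilmes [VW19] learn any finite family whose members pairwise agree with probability zero. The construction of [CGKM22] escapes their algorithm by making members agree often. We show that this escape requires many neurons.

**Theorem 6.1.** *Let $\Lambda\ge1$ and $0<\varepsilon\le1/2$. Let $\mathcal C$ be a finite class of $\Lambda$-Lipschitz ReLU networks $\mathbb R^d\to[-1,1]$, of any depth, each with at most $m$ neurons in total. Then $\mathcal C$ can be learned to squared loss $\varepsilon$ using $2^{O(m^2)}\log(2|\mathcal C|)$ queries of tolerance $2^{-O(m^2)}(\varepsilon/\Lambda)^2$.*

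*Proof.* Set $S=2^m$, $\beta=\sqrt\varepsilon/(2S)$ and $\eta=\varepsilon\beta^2/(272\Lambda^2S)$. A *piece* of $f$ is an affine function that agrees with $f$ on a set of positive measure. There are at most $S$ pieces. Their gradients have norm at most $\Lambda$ and span at most $m$ dimensions.

**Finding the common pieces.** Let $\mathcal A$ be the set of all pieces of all members of $\mathcal C$. For almost every $x$, the values $\ell(x)$ for $\ell\in\mathcal A$ are distinct. So for $\mathcal A'\subseteq\mathcal A$, the query $\mathbb 1[\exists\ell\in\mathcal A':y=\ell(x)]$ has mean $\sum_{\ell\in\mathcal A'}\mathbb P[f=\ell]$.

Repeatedly halve $\mathcal A$, query each part with tolerance $\eta/3$, and discard parts whose answer is below $\eta/2$. At most $S$ parts survive each round. After $O(S\log(2|\mathcal A|))$ queries we have a nonempty set $\mathcal H$ of pieces of $f$ that includes all pieces of mass at least $\eta$. The set $B$ on which $f$ agrees with no member of $\mathcal H$ has mass at most $S\eta$.

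**Locating them.** Cut $\mathbb R^d$ by the hyperplanes $\ell-\ell'=0$ and $\ell-\ell'=\beta$, for all $\ell,\ell'\in\mathcal H$ with different gradients. This gives at most $(2S^2+1)^m=2^{O(m^2)}$ open convex cells. On a cell $X$, the members of $\mathcal H$ have a fixed order $\ell_1<\ell_2<\cdots$, and the set $I=\{i:\ell_{i+1}-\ell_i>\beta\}$ is fixed. Define on $X$
$$u=\sum_{i\in I}\min\Big(1,\operatorname{ReLU}\Big(\frac{f-\ell_i}\beta\Big)\Big).$$

At most one summand lies strictly between $0$ and $1$ at any point, so $|\nabla u|\le2\Lambda/\beta$. Outside $B$ the function $u$ is integer-valued, so its gradient vanishes almost everywhere there. A standard Gaussian conditioned on a convex set satisfies the Poincaré inequality with constant $1$ [BL76]. Therefore
$$\operatorname{Var}(u\mid X)\le(2\Lambda/\beta)^2\,\mathbb P[B\mid X].$$

By Chebyshev's inequality, except with conditional probability $17(\Lambda/\beta)^2\,\mathbb P[B\mid X]$, we have $x\notin B$ and $u(x)$ equals the integer nearest its conditional mean. Pieces that give the same value of $u$ differ by at most $S\beta$ on $X$. So some choice of one function $\operatorname{clip}(\ell)$ per cell, with $\ell\in\mathcal H$, has total loss at most
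$$(S\beta)^2+68(\Lambda/\beta)^2S\eta=\varepsilon/2.$$

For each cell and each $\ell\in\mathcal H$, estimate the contribution of that cell to the loss. Use accuracy $\varepsilon/4$ divided by the number of cells. Choosing the best $\ell$ in each cell gives loss at most $\varepsilon$. ∎

## References

- [ATV21] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS 2021.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- [BRV13] A. Bondarenko, D. Radchenko, M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.*, 2013.
- [CDGKM23] S. Chen, Z. Dou, S. Goel, A. Klivans, R. Meka. Learning narrow one-hidden-layer ReLU networks. COLT 2023.
- [CGKM22] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS 2022.
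- [CKM21] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
- [CLL22] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. NeurIPS 2022.
- [CN24] S. Chen, S. Narayanan. A faster and simpler algorithm for learning shallow networks. COLT 2024.
- [DDFHP22] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 2022.
- [DDWZ26] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- [DK24] I. Diakonikolas, D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. COLT 2024.
- [DKKZ20] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT 2020.
- [DKRS23] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023.
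- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DKZ20] I. Diakonikolas, D. Kane, N. Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. NeurIPS 2020.
- [DLB25] A. Damian, J. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
- [SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.
- [VW19] S. Vempala, J. Wilmes. Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. COLT 2019.
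- [YSJ19] C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers. NeurIPS 2019.
- [Zhe26] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

## Appendix A. SQ lower bound for a hidden direction

*Proof of Lemma 4.2.* Let $\tau=2d^{-t/8}$, and let $E$ be the set of unit vectors $w$ with $\mathbb E_{P_w}q-\mathbb E_{P_0}q>\tau$. Suppose $E$ has measure $\alpha>0$, and let $P_E$ be the average of $P_w$ over $E$.

Since $P_w$ need not have a density with respect to $P_0$, we first smooth it. For $0<\rho<1$, replace $x$ by $\rho x+\sqrt{1-\rho^2}\,x'$, with $x'$ an independent Gaussian, and keep the label. By Mehler's formula, the resulting law has density
$$1+\sum_{j\ge1}\rho^j\,\mathbb E[H_j(Z)\mid g(Z)=y]\;H_j(w\cdot x)$$
with respect to $P_0$, and the series converges in $L^2(P_0)$. The centered densities for $w$ and $w'$ have inner product $\sum_{j\ge1}\rho^{2j}\lambda_j^2(w\cdot w')^j$. So the smoothed version of $P_E$ has $\chi^2$-divergence from $P_0$ at most
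$$\chi=\mathop{\mathbb E}_{w,w'\in E}\ \sum_{j\ge1}\lambda_j^2\,|w\cdot w'|^j.$$

Apply Cauchy–Schwarz and let $\rho\to1$. This gives $|\mathbb E_{P_E}q'-\mathbb E_{P_0}q'|\le\sqrt\chi$ for every continuous $q'$ with $|q'|\le1$. Such functions determine the total variation norm, so the bound also holds for the Borel function $q$. Hence $\tau^2\le\chi$.

Write $r=|w\cdot w'|$. If $r\le d^{-1/4}$, the inner sum is at most $d^{-t/4}+r^{t+1}/(1-r)\le2d^{-t/4}$. In every case it is at most $2/(1-r^2)$. For fixed $w$ and uniform $w'$, the density of $w\cdot w'$ is at most $\sqrt d\,(1-r^2)^{(d-3)/2}$. Conditioning on $w'\in E$ multiplies this by at most $1/\alpha$. Therefore
$$4d^{-t/4}\le\chi\le2d^{-t/4}+\frac{4\sqrt d}{\alpha}\big(1-d^{-1/2}\big)^{(d-5)/2}\le2d^{-t/4}+\frac{e^{-\sqrt d/3}}{\alpha}.$$

So $\alpha\le\frac12d^{t/4}e^{-\sqrt d/3}$. The same argument applies to $-q$. Since $t\le d^{1/4}$, the two probabilities sum to at most $e^{-\sqrt d/4}$ for large $d$. ∎
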